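# Which input distributions allow dimension-free ANOVA emulators?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lamboni's derivative-based ANOVA emulator has mean squared error $O(N^{-1})$ after $N$ model runs whenever its variance is finite. We ask when such a bound can be uniform in the dimension, for this emulator or any other. The inputs are i.i.d. with a positive continuous density on an interval, and each run returns all cross-partial derivatives exactly. The error is the worst integrated mean squared error over the unit ball of the mixed Sobolev space. For standard Gaussian inputs, the best dimension-free error of adaptive randomized emulators is $(2+o(1))/\ln N$, and a trimmed form of Lamboni's emulator attains it. No unbounded input distribution allows a polynomial rate. For distributions with a Poincaré basis, the rate $N^{-1}$ is governed by a one-dimensional Hardy constant $\theta$. A suitable sampling distribution achieves this rate if $\theta\le1$. A power of $N$ is lost by all non-adaptive designs without repeated coordinate values if $\theta>1$, and by all emulators if $\theta>4$.

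## 1. Introduction

Adjoint methods and automatic differentiation often supply the derivatives of a simulator along with its output. The derivative-based (Db) ANOVA expansion [12] writes a model as an expectation of its cross-partial derivatives. In [13], Lamboni replaces this expectation by a sample mean. The resulting emulator is unbiased, and its rate $O(N^{-1})$ is called dimension-free provided that a certain variance is finite. That paper also aims at covering every continuous input distribution, and it discusses how to choose the sampling distribution. However, the variance depends on the model, the dimension and both distributions, and no lower bound is given.

Several neighbouring problems are well understood. Hall and Yatchew [6] and Dai and Chien [3] obtain rates for regression on noisy derivative data in a fixed dimension. Heinrich and Milla [7] determine the randomized complexity of indefinite integration on the unit cube. Randomized function values reach the optimal order of $L^2$ approximation in mixed Sobolev spaces [9, 10]. For Gaussian inputs and the space used below, this gives the squared error $O(N^{-1}(\ln N)^{d-1})$ in each fixed dimension $d$. Poincaré chaos expansions [14, 17] compute spectral coefficients from derivatives for a wide range of input distributions.

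To our knowledge, it is not known which rates survive uniformly in $d$ when derivatives are exact and the design is free. We study the worst integrated mean squared error (IMSE) over all dimensions and over the unit ball of the Sobolev space of [13], with i.i.d. inputs. We prove three results, of which the last two assume a Poincaré basis.

- For standard Gaussian inputs, the optimal error is asymptotic to $2/\ln N$. For unbounded inputs, it is never $O((\ln N)^{-2-\eta})$ with $\eta>0$ (Theorem 1).
- The exponent of every emulator is limited by a one-dimensional spectrum. For inputs uniform on $(-\pi,\pi)$, the error is at least $cN^{-1/7}$ (Theorem 2 and Section 4).
- A Hardy inequality characterizes the rate $N^{-1}$. The criterion is exact for non-adaptive designs without repeated coordinate values, and it holds up to a factor 4 for all emulators. The sampling distribution that achieves the rate solves a Riccati equation (Proposition 1 and Theorem 3).

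These results are consistent with the conditional statement of [13] for a fixed model. They show how far it can be made uniform.

Section 2 sets up the problem, and Section 3 states the results. Section 4 treats the input distributions used in the experiments of [13], and Section 5 concludes. The proofs are in the appendices.

## General notation

The inputs are independent with common law $\mu$, distribution function $F$ and density $\rho$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\mu^d)$, in any dimension. For $v\subseteq\{1,\dots,d\}$, put $D^v=\prod_{j\in v}\partial/\partial x_j$ and
$$\|f\|_W^2=\sum_{v}\|D^vf\|_2^2 .$$
The associated inner product $\langle\cdot,\cdot\rangle_W$ is multiplicative on tensor products. For $d=1$, $H^1$ is the Hilbert space of locally absolutely continuous functions with finite norm $\|\cdot\|_W$. Constants $c,C>0$ never depend on $N$ or $d$.

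## 2. Derivative-based emulators and their minimax error

### 2.1. Models, runs and designs

**Assumption (A1).** The law $\mu$ is carried by an open interval $I$, on which $\rho$ is continuous and positive.

A *model* is a function on $I^d$ with continuous cross-partial derivatives and $\|f\|_W<\infty$. Let $\mathcal B_d$ be the set of models with $\|f\|_W\le1$. This is the unit ball of the space $W^{d,2}$ of [13] in its standard norm, with continuity added so that point values make sense.

A *run* at $\mathbf x\in I^d$ returns all $2^d$ numbers $D^vf(\mathbf x)$. An *emulator* performs $N$ runs and outputs $\widehat f\in L^2(\mu^d)$. Each point, and the output, may be any measurable function of a random seed and the earlier answers.

**Definition 1.** The minimax errors are
$$\mathcal E(N,d)=\inf_{\widehat f}\ \sup_{f\in\mathcal B_d}\mathbb E\|\widehat f-f\|_2^2,\qquad \mathcal E(N)=\sup_{d\ge1}\mathcal E(N,d).$$
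A design is *non-collapsing* if it depends only on the seed and, almost surely, takes $N$ distinct values in each coordinate. Restricting the infimum to such designs defines $\mathcal E_{\rm nc}(N)\ge\mathcal E(N)$.

Independent samples from a density and Latin hypercubes are non-collapsing. The error $\mathcal E(N,d)$ is nondecreasing in $d$, because a model may ignore some inputs.

Let $G$ be a distribution function with a positive density $g$ on $I$. With independent $X'_{ij}\sim G$, the Db-ANOVA emulator is
$$\widehat f_G(\mathbf x)=\frac1N\sum_{i=1}^N\sum_v D^vf(\mathbf X'_i)\prod_{j\in v}\frac{G(X'_{ij})-\mathbf 1\{X'_{ij}\ge x_j\}}{g(X'_{ij})}.\tag{1}$$
The full derivative-based emulator of [13] is the case $G=F$. Its variance involves the weight
$$w=F(1-F)/\rho^2 .$$

### 2.2. The Poincaré basis

**Assumption (A2).** The embedding of $H^1$ in $L^2(\mu)$ is compact.

This holds for uniform and Gaussian inputs. It gives the Poincaré basis [14, 17], an orthonormal basis $e_0=1,e_1,\dots$ of $L^2(\mu)$ with
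$$\langle e_a',\phi'\rangle=\lambda_a\langle e_a,\phi\rangle\quad(\phi\in H^1),\qquad 0=\lambda_0<\lambda_1\le\lambda_2\le\cdots\to\infty.\tag{2}$$

We record some standard consequences. By the Poincaré inequality, every $u\in L^2(\mu)$ has a centered primitive $Pu\in H^1$, and the set $\mathcal C$ of functions with derivative in $C_c(I)$ is dense in $H^1$. The functions $\psi_a=e_a'/\sqrt{\lambda_a}$, $a\ge1$, form an orthonormal basis. Since $P\psi_a=e_a/\sqrt{\lambda_a}$, the operator $P$ is compact on $L^2(\mu)$.

Testing (2) on $\mathcal C$ gives $\rho(x)e_a'(x)=-\lambda_a\int_{-\infty}^xe_a\,d\mu$. Thus $\psi_a$ is continuous, and $\psi_a(x)/\sqrt{\lambda_a}$ is the $a$-th coefficient of $t\mapsto(F(x)-\mathbf 1\{x\ge t\})/\rho(x)$. Parseval's identity gives $w=\sum_{a\ge1}\psi_a^2/\lambda_a$.

For a multi-index $\mathbf a$ with support $v$, let $e_{\mathbf a}$, $\psi_{\mathbf a}$, $\lambda_{\mathbf a}$ and $\Lambda_{\mathbf a}$ be the products over $j\in v$ of $e_{a_j}(x_j)$, $\psi_{a_j}(x_j)$, $\lambda_{a_j}$ and $1+\lambda_{a_j}$. Applying (2) one coordinate at a time, and Bessel's inequality to each derivative, gives
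$$\langle f,e_{\mathbf a}\rangle=\lambda_{\mathbf a}^{-1/2}\langle D^vf,\psi_{\mathbf a}\rangle,\qquad\sum_{\mathbf a}\Lambda_{\mathbf a}\langle f,e_{\mathbf a}\rangle^2\le\|f\|_W^2.\tag{3}$$

**Definition 2.** For $s\ge0$, set
$$w_s=\sum_{a\ge1}\frac{\psi_a^2}{\lambda_a(1+\lambda_a)^s},\qquad\zeta(s)=\sum_{a\ge1}\frac1{\lambda_a(1+\lambda_a)^s},\qquad\theta_s=\sup_{0\ne\phi\in H^1}\frac{\int\phi^2w_s\,d\mu}{\|\phi\|_W^2}.$$
Write $\theta=\theta_0$ and $J=\zeta(0)=\int_IF(1-F)/\rho\,dx$. Infinite values are allowed.

Taking $\phi=1$ shows that $J\le\theta$. The number $J$ is the functional $J_2$ that Bobkov and Ledoux [2] use for empirical measures in Wasserstein distance.

## 3. Limits of dimension-free emulation

### 3.1. Unbounded inputs

Put $M=N/\ln^2N$ and $k_0=\lceil2\log_2\ln N\rceil$. The *trimmed emulator* is (1) with $G=F$, keeping only the terms $(i,v)$ that satisfy
$$|v|\le k_0\quad\text{and}\quad\prod_{j\in v}w(X'_{ij})\le M .$$

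**Theorem 1.**

(a) *Assume (A1) with $I$ unbounded. Then $\limsup_{N}(\ln N)^{2+\eta}\mathcal E(N)=\infty$ for every $\eta>0$.*

(b) *For standard Gaussian inputs, as $N\to\infty$,*
$$\mathcal E(N,d)=\frac{2+o(1)}{\ln N}\quad\text{uniformly in }d\ge N\ln N.$$
*In particular, $\mathcal E(N)\sim2/\ln N$. The trimmed emulator has IMSE at most $(2+o(1))/\ln N$, uniformly in $d\ge1$ and $f\in\mathcal B_d$.*

*Proof.* See Appendix B. ∎

The hard models are infinitely differentiable, and the lower bounds persist if a run returns the derivatives of all orders. Trimming is needed: Gaussian inputs have $J=\infty$, so $\widehat f_F$ has infinite IMSE already for $f(\mathbf x)=x_1$.

### 3.2. A spectral lower bound

Let $K\subseteq I$ be open and nonempty. Write $(\lambda_a^K)^{-1/2}$, $a\ge1$, for the singular values of $P:L^2(K,\mu)\to L^2(\mu)$. Define $\zeta_K$ as $\zeta$, with $\lambda_a^K$ in place of $\lambda_a$. Computing the Hilbert–Schmidt norm through the adjoint gives $\zeta_K(0)=\int_Kw\,d\mu$. The capacity of $K$ is
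$$\operatorname{cap}K=\min\{\|\tau\|_W^2:\ \tau\in H^1,\ \tau=1\text{ on }K\}.$$
In particular, $\zeta_I=\zeta$ and $\operatorname{cap}I=1$.

**Theorem 2.** *Assume (A1)–(A2). Then $\mathcal E(N)\ge c/N$. If $\zeta_K(s)>\operatorname{cap}K$ for some $K$ and some $s\ge0$, then*
$$\mathcal E(N)\ge c\,N^{-1/(1+s)}\qquad(N\ge1).$$

*Proof.* See Appendix C. ∎

The data are exact, so the proof has to place the noise inside the model. It also multiplies the model by a cutoff that barely changes its norm. This cutoff erases every run whose proportion of coordinates in a compact part of $K$ noticeably exceeds $\operatorname{cap}K$.

### 3.3. Choice of the sampling distribution

**Proposition 1.** *Assume (A1)–(A2).*

(a) *Suppose that*
$$g\rho\ge(G-F)^2+F(1-F).\tag{4}$$
*Then $\widehat f_G$ is unbiased and $\mathbb E\|\widehat f_G-f\|_2^2\le\|f\|_W^2/N$ in every dimension.*

(b) *If $\theta<1$, then $G=F-\rho\phi'/\phi$ is a distribution function satisfying (4), where $\phi\in H^1$ is the unique solution of*
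$$\langle\phi,u\rangle_W=\int(1+w\phi)u\,d\mu\qquad(u\in H^1).$$

(c) *If $\theta_s\le1$, then $\mathcal E_{\rm nc}(N)\le2N^{-1/(1+s)}$. For $s=0$, the factor 2 can be dropped.*

*Proof.* See Appendix D. ∎

### 3.4. When the parametric rate is possible

**Theorem 3.** *Assume (A1)–(A2).*

(i) *If $\theta\le1$, then $c/N\le\mathcal E(N)\le\mathcal E_{\rm nc}(N)\le1/N$.*

(ii) *If $\theta>1$, then $\mathcal E_{\rm nc}(N)\ge cN^{-1+\eta}$ for some $\eta>0$.*

(iii) *If $\theta>4$ or $J>1$, then $\mathcal E(N)\ge cN^{-1+\eta}$ for some $\eta>0$.*

*Proof.* See Appendix E. ∎

The norm $\|\cdot\|_W$ depends on the units of the inputs, and multiplying the inputs by $b\le1$ multiplies $\theta$ by at most $b^2$. Hence, if any emulator has the dimension-free rate $N^{-1}$ for inputs $\mathbf X$, then (1) with a suitable $G$ has it for $b\mathbf X$ whenever $0<b<1/2$.

## 4. Illustrations: uniform inputs

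For the uniform law on an interval of length $\ell$, we have $\lambda_a=(\pi a/\ell)^2$ and $\psi_a^2\le2$. Thus $J=\ell^2/6$ and $\theta_s\le2\zeta(s)$.

**Corollary 1.** *Let the inputs be uniform on an interval of length $\ell$.*

(a) *If $\ell\le\sqrt{96/17}\approx2.376$, then (1) with Beta(2,2) sampling on that interval has IMSE at most $1/N$ on every $\mathcal B_d$.*

(b) *If $\ell>\sqrt6\approx2.449$, then $\mathcal E(N)\ge cN^{-1+\eta}$ for some $\eta>0$.*

(c) *There are exponents with $c_\ell N^{-\gamma_+(\ell)}\le\mathcal E(N)\le2N^{-\gamma_-(\ell)}$ and $\gamma_\pm(\ell)\sim\pi^2/(2\ell^2\ln\ell)$ as $\ell\to\infty$.*

*Proof.* For (a), take $G=3F^2-2F^3$ and put $y=F(1-F)$. Then $g\rho=6y/\ell^2$ and $(G-F)^2=y^2(1-4y)\le y/16$, so (4) holds. Part (b) is Theorem 3(iii). For (c), note that
$$1\le\lambda_1(1+\lambda_1)^s\zeta(s)\le\pi^2/6.$$
So the roots of $\zeta(s)=2$ and $\zeta(s)=1/2$ are both asymptotic to $\lambda_1^{-1}\ln\lambda_1^{-1}$. Apply Theorem 2 to the first and Proposition 1(c) to the second. ∎

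The table gives the resulting bounds for the interval lengths used in [13]. They concern the worst model with such inputs, not the individual test functions.

| Inputs as in | $\ell$ | Condition checked | Bounds |
|---|---|---|---|
| Sobol's g-function | $1$ | (4) with $G=F$ | $c/N\le\mathcal E(N)\le1/N$ |
| Heat diffusion | $3.92$ | $\zeta(1)>1$, $\zeta(5/2)<1/2$ | $cN^{-1/2}\le\mathcal E(N)\le2N^{-2/7}$ |
| Ishigami's function | $2\pi$ | $\zeta(6)>1$, $\zeta(10)<1/2$ | $cN^{-1/7}\le\mathcal E(N)\le2N^{-1/11}$ |

## 5. Conclusion

Even with all cross-partial derivatives available, the best dimension-free rate on $\mathcal B_d$ depends on the input distribution. It is parametric when $\theta\le1$, a small power of $N$ for wide uniform inputs, and logarithmic for Gaussian inputs. In the first case, the Db-ANOVA emulator with a suitable sampling distribution is optimal in order. For standard Gaussian inputs, its trimmed form is optimal including the constant.

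Two questions remain open. Theorem 3 does not decide the parametric rate for arbitrary designs when $J\le1<\theta\le4$. The exact exponent for a fixed uniform law with $\ell>\sqrt6$ is also not determined.

## Appendix A. Tools for the lower bounds

We average over random models, following Bakhvalov [1]. For Gaussian priors in randomized approximation, see Heinrich [8].

**(T1) Leaving the unit ball.** Projecting the output onto the unit ball of $L^2$ does not increase the error on $\mathcal B_d$, so we assume this is done. An emulator with worst-case error $\mathcal R$ on $\mathcal B_d$ then satisfies, for a random model $f$,
$$\mathbb E\|\widehat f-f\|_2^2\le\mathcal R+4\,\mathbb E\big[\|f\|_W^2\mathbf 1\{\|f\|_W>1\}\big].$$

**(T2) Gaussian conditioning** (see [18]). Let $\xi$ be a finite standard Gaussian vector, and let $A$ be a linear map into a Hilbert space. For a space $V$ of linear forms, with orthogonal projection $\Pi_V$, put
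$$R(V)=\operatorname{tr}\big(A(\mathrm{Id}-\Pi_V)A^*\big).$$
This is the least mean squared error for estimating $A\xi$ from those forms. Adding one form lowers $R(V)$ by at most $\|A\|^2$.

Now let the forms be chosen sequentially, with random span $V$. By induction on their number, $\xi$ is conditionally Gaussian with covariance $\mathrm{Id}-\Pi_V$. Hence every estimator has mean squared error at least $\mathbb E R(V)$.

**(T3) Narrow bumps.** Let $K\subseteq I$ be open and nonempty. Take the dyadic intervals of length $2^{-n}$ whose closures lie in $K\cap[-n,n]$. Replace each normalized indicator by a continuous unit vector $\beta_c\in L^2(\mu)$, supported in a compact subinterval of its interior. Choose the $\beta_c$ so close to the normalized indicators that the projection $\Pi$ onto their span changes by at most $1/n$ in norm.

As the bumps are refined, that is, as $n\to\infty$,
$$\Pi u\to u\quad\text{for }u\in L^2(K,\mu),\qquad\max_c\|P\beta_c\|_2\to0.$$
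The first limit follows from the density of $C_c(K)$. The second holds because $P$ is compact and unit vectors on sets of vanishing measure tend weakly to zero. Consequently $\|P\beta_c\|_W\to1$ uniformly in $c$.

## Appendix B. Proof of Theorem 1

**A bump bound.** Put $r(u)=\|u\|_2^2/\|u\|_W^2$. Let $u,\varphi\in H^1$ be smooth and nonzero, with disjoint supports. We claim that, for $d>N$,
$$\mathcal E(N,d)\ge(1-N/d)\,r(u)\,r(\varphi)^{d-1}.\tag{5}$$
Products of disjointly supported factors are a familiar source of lower bounds [16].

The functions $b_j(\mathbf x)=u(x_j)\prod_{i\ne j}\varphi(x_i)$ have pairwise disjoint supports. With independent uniform signs $\sigma_j$, the model $\sum_j\sigma_jb_j/(\sqrt d\,\|b_1\|_W)$ lies in $\mathcal B_d$. A run depends on at most one sign, whose index is determined by the point. After $N$ runs, at least $d-N$ signs remain conditionally independent and uniform. Each contributes at least $\|b_1\|_2^2/(d\|b_1\|_W^2)$ to the error, which proves (5).

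Fix a smooth function $\Xi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$.

**Part (a).** By reflection, assume $\sup I=\infty$. Define $x_n$ by $1-F(x_n)=2^{-n}$, and put $\delta_n=\min(1,x_{n+1}-x_n)/3$. Since $\sum_n\delta_n=\infty$, infinitely many $n$ satisfy $\delta_n\ge n^{-1-\eta/3}$. For these $n$, take
$$\varphi(x)=1-\Xi\Big(\frac{x-x_n}{\delta_n}\Big),\qquad u(x)=\Xi\Big(\frac{x-x_n}{\delta_n}-2\Big).$$
Then $\|\varphi\|_2^2\ge1/2$ and $\|u\|_2^2\ge2^{-n-1}$. Both derivatives have squared norm at most $C2^{-n}\delta_n^{-2}$. With $N=\lfloor2^{n/2}\rfloor$ and $d=2N$, we get $r(\varphi)^{d-1}\to1$ and $r(u)\ge cn^{-2-2\eta/3}$. Now (5) proves (a).

**Part (b), lower bound.** Put $R^2=2\ln(N\ln^2N)$ and $d=\lceil N\ln N\rceil$. Fix a nonzero $q\in C_c^\infty(2,3)$, and take
$$\varphi(x)=1-\Xi(x-R),\qquad u(x)=e^{x^2/4}q(x-R).$$
We have $\|\varphi'\|_2^2\le Ce^{-R^2/2}=o(1/d)$, so $r(\varphi)^{d-1}\to1$. Also,
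$$\frac{\|u'\|_2^2}{\|u\|_2^2}=\frac{\int\big(q'(y)+(R+y)q(y)/2\big)^2dy}{\int q(y)^2dy}=\frac{R^2}4+O(R).$$
Hence $r(u)\sim2/\ln N$. Use (5) and monotonicity in $d$.

**Part (b), upper bound.** Let $f\in\mathcal B_d$. In the trimmed emulator, the terms with different $v$ lie in orthogonal ANOVA subspaces. A retained term has squared norm $(D^vf(\mathbf X'_i))^2\prod_{j\in v}w(X'_{ij})$. So the total variance is at most $M/N=\ln^{-2}N$.

Here the $e_a$ are the normalized Hermite polynomials, $\lambda_a=a$ and $\psi_a=e_{a-1}$. By (3), the components with $|v|>k_0$ contribute at most $2^{-k_0}\le\ln^{-2}N$. The constant component has no bias.

Now let $1\le|v|=k\le k_0$, and let $B=\{\prod_{j\in v}w(x_j)>M\}$. Take a finite sum $q=\sum q_{\mathbf a}e_{\mathbf a}$ of unit norm, over multi-indices with support $v$. By (3), its inner product with the bias is $-\langle D^vf,\mathbf 1_BQ\rangle$, where $Q=\sum q_{\mathbf a}\lambda_{\mathbf a}^{-1/2}\psi_{\mathbf a}$. Moreover,
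$$\|Q\|_2^2+\|\nabla Q\|_2^2=\sum_{\mathbf a}q_{\mathbf a}^2\,\frac{1+\sum_{j\in v}(a_j-1)}{\prod_{j\in v}a_j}\le1.$$

Put $t=\ln(1/\mu^k(B))$. Gross's inequality [5] states that $\operatorname{Ent}(Q^2)\le2\|\nabla Q\|_2^2$ for the standard Gaussian measure in any dimension. Together with the variational formula for entropy, it gives
$$t\,\|\mathbf 1_BQ\|_2^2\le\operatorname{Ent}(Q^2)+\|Q\|_2^2\ln\!\int e^{t\mathbf 1_B}d\mu^k\le2\|\nabla Q\|_2^2+\|Q\|_2^2\ln2\le2.$$
So the squared bias of component $v$ is at most $(2/t)\|D^vf\|_2^2$.

Finally, $w(x)\le\pi e^{x^2/2}$, so $\int w^pd\mu<\infty$ for $0<p<1$. Markov's inequality gives $\mu^k(B)\le M^{-p}(\int w^pd\mu)^k$. Thus $t\ge p\ln N-O_p(\ln\ln N)$, uniformly in $k\le k_0$. Sum over $v$, let $N\to\infty$, and then let $p\to1$. ∎

## Appendix C. Proof of Theorem 2

In this appendix, $\lambda_a,\psi_a,e_a$ denote the singular system of $P$ on $L^2(K,\mu)$. The $\psi_a$ are orthonormal and vanish outside $K$. The $e_a=\sqrt{\lambda_a}P\psi_a$ are orthonormal and centered, with $\|e_a\|_W^2=1+\lambda_a$.

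For $k\ge1$ and $T>1$, put
$$\mathcal A=\{\mathbf a\in\{1,2,\dots\}^k:\Lambda_{\mathbf a}\le T\},\qquad Z=Z_k(T)=\sum_{\mathbf a\in\mathcal A}\lambda_{\mathbf a}^{-1}.$$
The set $\mathcal A$ is finite. We first show that, if $Z>0$ and $\delta>\operatorname{cap}K$, then
$$\mathcal E(N)\ge\frac1{3\,(T+N\delta^k/Z)}.\tag{6}$$

**Step 1: a model that contains its own noise.** Take the bumps of (T3). For a $k$-tuple $\mathbf c$ of bump indices, set
$$\beta_{\mathbf c}=\bigotimes_j\beta_{c_j},\qquad B_{\mathbf c}=\bigotimes_jP\beta_{c_j},\qquad m_{\mathbf{ac}}=\langle\psi_{\mathbf a},\beta_{\mathbf c}\rangle,\qquad p_{\mathbf c}=\frac1Z\sum_{\mathbf a\in\mathcal A}\frac{m_{\mathbf{ac}}^2}{\lambda_{\mathbf a}}.$$
Bessel's inequality gives $\sum_{\mathbf c}p_{\mathbf c}\le1$. With $\sigma^2=1/(TZ)$ and independent standard Gaussians $\xi_{\mathbf a},\eta_{\mathbf c}$, define
$$Y_{\mathbf c}=\sigma\sum_{\mathbf a\in\mathcal A}m_{\mathbf{ac}}\xi_{\mathbf a}+\sqrt{p_{\mathbf c}}\,\eta_{\mathbf c},\qquad\Phi=\sum_{\mathbf c}Y_{\mathbf c}B_{\mathbf c},\qquad\Psi=\sigma\sum_{\mathbf a\in\mathcal A}\lambda_{\mathbf a}^{-1/2}\xi_{\mathbf a}e_{\mathbf a}.$$

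As the bumps are refined, $\sum_{\mathbf c}m_{\mathbf{ac}}B_{\mathbf c}=\bigotimes_jP\Pi\psi_{a_j}$ tends to $\lambda_{\mathbf a}^{-1/2}e_{\mathbf a}$ in $\|\cdot\|_W$. Also $\|B_{\mathbf c}\|_2\to0$ and $\|B_{\mathbf c}\|_W\to1$ uniformly. Therefore $\mathbb E\|\Phi-\Psi\|_2^2\to0$ and $\limsup\mathbb E\|\Phi\|_W^2\le\sigma^2TZ+1=2$. Given $\varepsilon>0$, fix the bumps so that
$$\mathbb E\|\Phi-\Psi\|_2^2\le\varepsilon^2,\qquad\mathbb E\|\Phi\|_W^2\le5/2.$$
Let $K_0\subset K$ be the union of the finitely many compact intervals that support them. In Steps 1–3, all further limits are taken as $d\to\infty$.

Put $L=\binom dk$. For each $v$ of size $k$, take an independent copy $(\Phi_v,\Psi_v)$ in the variables $\mathbf x_v$, and set
$$f_0=L^{-1/2}\sum_v\Phi_v,\qquad S=L^{-1/2}\sum_v\Psi_v.$$
All factors are centered, so terms with different $v$ are orthogonal for both inner products. Hence $\mathbb E\|f_0-S\|_2^2\le\varepsilon^2$. By the law of large numbers, $\|f_0\|_W^2\to\mathbb E\|\Phi\|_W^2$ in mean.

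**Step 2: the cutoff.** Let $\tau$ attain $p=\operatorname{cap}K$. Since $1-\tau$ vanishes on $K$, minimality gives $\langle\tau,1-\tau\rangle_W=0$. For complex $z$, it follows that
$$\|1-\tau+z\tau\|_W^2=1-p+p|z|^2.$$
As $\delta>p$, there is $r>1$ such that
$$m:=\max_{|z|=r}\|1-\tau+z\tau\|_W<r^\delta.\tag{7}$$

Approximate $\tau'$ in $L^2(\mu)$ by functions in $C_c(I\setminus K_0)$, preserving its integral over each gap between consecutive intervals of $K_0$. Integrating from a point of $K_0$ gives approximations of $\tau$ in $H^1$. Since (7) is strict, we may therefore assume that $\tau\in\mathcal C$ and that $\tau=1$ near $K_0$.

Define $\chi_n$ and $\chi$ by
$$\prod_{j=1}^d\big(1-\tau(x_j)+z\tau(x_j)\big)=\sum_nz^n\chi_n(\mathbf x),\qquad\chi=\sum_{n\le\delta d}\chi_n.$$
Each coordinate in $K_0$ contributes a factor $z$. So $\chi$ vanishes near every point with more than $\delta d$ coordinates in $K_0$.

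Let $B=B_{\mathbf c}(\mathbf x_v)$. Cauchy's formula and the multiplicativity of the norm give $\|\chi_nB\|_W\le Cr^{-n}m^d$. Since $\sum_n\chi_n=1$,
$$\|(1-\chi)B\|_W\le C(mr^{-\delta})^d,$$
which is exponentially small in $d$. The function $f_0$ has polynomially many such terms, so $\mathbb E\|(1-\chi)f_0\|_W^2\to0$.

Our random model is $f=\chi f_0/\sqrt3$. Its squared norm $\|f\|_W^2$ converges in mean to a constant at most $5/6$, so the last term in (T1) tends to zero. An emulator with worst-case error at most $\mathcal E(N)+\varepsilon$ therefore satisfies
$$\big(\mathbb E\|\sqrt3\,\widehat f-S\|_2^2\big)^{1/2}\le\sqrt{3(\mathcal E(N)+\varepsilon)}+\varepsilon+o(1).\tag{8}$$

**Step 3: the information in $N$ runs.** A run with more than $\delta d$ coordinates in $K_0$ returns zeros. By Leibniz's rule, any other run of $f$ is determined by the run of $f_0$ at the same point.

The cross-partial derivatives of $f_0$ of order greater than $k$ vanish. For $|v|=k$,
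$$D^vf_0(\mathbf x)=L^{-1/2}\sum_{\mathbf c}Y_{v,\mathbf c}\,\beta_{\mathbf c}(\mathbf x_v).$$
This involves at most one $Y_{v,\mathbf c}$, and none unless $\mathbf x_v\in K_0^k$. Thus the data are determined by at most $N(\delta d)^k/k!$ of the variables $Y_{v,\mathbf c}$, together with $N\sum_{j<k}\binom dj=o(L)$ other linear forms.

Apply (T2) to the target $S$. Here $\|A\|^2=O(1/L)$, so the $o(L)$ other forms lower $R(V)$ by $o(1)$.

Consider any fixed sets $C_v$ of observed indices $\mathbf c$. We omit those with $p_{\mathbf c}=0$, for which $Y_{v,\mathbf c}=0$. The conditional precision matrix of $(\xi_{v,\mathbf a})_{\mathbf a}$ has diagonal entries $1+\sigma^2n_{v\mathbf a}$, where
$$n_{v\mathbf a}=\sum_{\mathbf c\in C_v}\frac{m_{\mathbf{ac}}^2}{p_{\mathbf c}},\qquad\text{so that}\qquad\sum_{\mathbf a}\frac{n_{v\mathbf a}}{Z\lambda_{\mathbf a}}=|C_v|.$$
A positive definite matrix $H$ satisfies $(H^{-1})_{ii}\ge1/H_{ii}$. Jensen's inequality with the weights $1/(LZ\lambda_{\mathbf a})$ then gives
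$$R(V)+o(1)\ge\frac{\sigma^2}L\sum_{v,\mathbf a}\frac{\lambda_{\mathbf a}^{-1}}{1+\sigma^2n_{v\mathbf a}}\ge\frac{\sigma^2Z}{1+\sigma^2L^{-1}\sum_v|C_v|}\ge\frac{1-o(1)}{T+N\delta^k/Z}.$$
This bound is uniform over designs, so it applies to adaptive ones by (T2). Compare it with (8), let $d\to\infty$, and then let $\varepsilon\to0$. This proves (6).

**Step 4: choice of $k$ and $T$.** Taking $k=1$ and $T=1+\lambda_1$ in (6) gives $\mathcal E(N)\ge c/N$.

Now suppose that $\zeta_K(s)>\operatorname{cap}K$. Choose $q$ and $\delta$ with
$$y:=\sum_{a\le q}\lambda_a^{-1}(1+\lambda_a)^{-s}>\delta>\operatorname{cap}K.$$
In the expansion $y^k=\sum_{\mathbf a\in\{1,\dots,q\}^k}\lambda_{\mathbf a}^{-1}\Lambda_{\mathbf a}^{-s}$, the number $\Lambda_{\mathbf a}$ takes at most $(k+1)^q$ values. Fix $k$ so large that $y^k\ge(k+1)^q\delta^k$. Then one of these values, $T_0>1$, satisfies $Z_k(T_0)\ge T_0^s\delta^k$.

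Concatenating multi-indices gives $Z_{nk}(T_0^n)\ge Z_k(T_0)^n$. So (6) yields $\mathcal E(N)\ge1/(3(T+NT^{-s}))$ for every $T=T_0^n$. Take the least $n\ge1$ with $T^{1+s}\ge N$. Then $\mathcal E(N)\ge N^{-1/(1+s)}/(6T_0)$. ∎

## Appendix D. Proof of Proposition 1

**Step 1: a second-moment bound that tensorizes.** Write $h=G-F$, and suppose that
$$g\rho\ge t\,(h^2+\rho^2w_s)\quad\text{for some }t\in(0,1].\tag{9}$$
For $X'\sim G$ and $u\in H^1$, define
$$L_0u=\Big(u+\frac{hu'}g\Big)(X'),\qquad L_au=\Big(\frac{\rho\psi_au'}{\sqrt{\lambda_a}\,g}\Big)(X')\quad(a\ge1).$$
These are the coefficients of (1) in the basis $(e_a)$ when $d=N=1$.

Let $u\in\mathcal C$. Since $h$ vanishes at both ends of $I$, we have $\int(uh)'=\int(u^2h)'=0$. Using $g=\rho+h'$ and (2), we obtain $\mathbb EL_au=\langle u,e_a\rangle$ for all $a\ge0$, and
$$\sum_{a\ge0}\frac{\mathbb E(L_au)^2}{(1+\lambda_a)^s}=\|u\|_2^2+\int u'^2\,\frac{h^2+\rho^2w_s}g\,dx\le t^{-1}\|u\|_W^2.$$
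The unbiasedness and the inequality extend to $H^1$ by density.

Put $L_{\mathbf a}=\bigotimes_jL_{a_j}$, with independent coordinates. Applying the one-dimensional statements successively, by the theorems of Tonelli and Fubini, gives
$$\sum_{\mathbf a}\Lambda_{\mathbf a}^{-s}\,\mathbb E(L_{\mathbf a}f)^2\le t^{-d}\|f\|_W^2,\qquad\mathbb EL_{\mathbf a}f=\langle f,e_{\mathbf a}\rangle.$$
With $s=0$ and $t=1$, this proves (a).

For general $s$, average $N$ independent copies of $\sum_{\Lambda_{\mathbf a}\le T}(L_{\mathbf a}f)e_{\mathbf a}$. By (3), the IMSE on $\mathcal B_d$ is at most
$$T^{-1}+t^{-d}T^s/N.\tag{10}$$

**Step 2: construction of $G$.** We use the classical substitution that links Riccati and Sturm–Liouville equations. Let $0<t\le1$ with $t\theta_s<1$, and put $\omega=tw_s$. By the Lax–Milgram theorem, there is a unique $\phi\in H^1$ with
$$\langle\phi,u\rangle_W=\int(1+\omega\phi)u\,d\mu\qquad(u\in H^1).$$
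Testing with $\min(\phi,0)$ gives $\phi\ge0$. The equation also reads $\langle\phi-1,u\rangle_W=\int\omega\phi u\,d\mu$, so testing with $\min(\phi-1,0)$ gives $\phi\ge1$.

The function $\phi-1-\omega\phi$ is $\mu$-integrable, and the choice $u=1$ shows that its integral is zero. Testing on $\mathcal C$ gives
$$\rho(x)\phi'(x)=\int_{-\infty}^x(\phi-1-\omega\phi)\,d\mu.$$
Thus $h=-\rho\phi'/\phi$ vanishes at both ends of $I$, and
$$g:=\rho+h'=\frac{h^2}\rho+\omega\rho+\frac\rho\phi>0.$$
Hence $G=F+h$ is a distribution function satisfying (9).

Taking $s=0$ and $t=1$ proves (b). For (c), fix $d$ and let $t\uparrow1$ in (10). Choose $T=N^{1/(1+s)}$, or let $T\to\infty$ if $s=0$. ∎

## Appendix E. Proof of Theorem 3

Part (i) follows from Proposition 1(c) and Theorem 2.

### Part (iii)

If $\int_Kw\,d\mu>\operatorname{cap}K$ for some open $K$, monotone convergence gives $\zeta_K(s)>\operatorname{cap}K$ for some $s>0$, and Theorem 2 applies. When $J>1$, we may take $K=I$.

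If there is no such $K$, then $\theta\le4$. This follows from the layer-cake formula and Maz'ya's capacitary inequality [15, 4],
$$\int_0^\infty2t\operatorname{cap}\{|\phi|>t\}\,dt\le4\|\phi\|_W^2.$$

We recall the known proof. Let $\tau_t$ attain $p_t=\operatorname{cap}\{|\phi|>t\}$. Minimality gives $\langle\tau_t,\tau_{t'}\rangle_W=p_{\max(t,t')}$. By truncation, $\tau_t$ is also minimal among functions that are at least 1 on $\{|\phi|>t\}$, so $\langle\tau_t,|\phi|\rangle_W\ge tp_t$. For $U=\int_0^R\tau_t\,dt$, it follows that
$$\|U\|_W^2=\int_0^R2tp_t\,dt\le2\langle U,|\phi|\rangle_W\le2\|U\|_W\|\phi\|_W.$$
Letting $R\to\infty$ gives the inequality.

### Part (ii)

**Step 1: one variable.** Since $\theta>1$, monotone convergence and density provide an integer $q\ge1$, a function $b\in C_c(I)$ with $0\le b\le1$, and $\phi\in\mathcal C$ such that
$$\Delta:=\int b\phi^2\bar w\,d\mu>\|\phi\|_W^2,\qquad\bar w=\sum_{a=1}^q\psi_a^2/\lambda_a.$$
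Put $r=b\phi\sqrt{\bar w}$. For $1\le a\le q$, let $y_a$ be a primitive of $b\phi^2\psi_a/\sqrt{\lambda_a}$. Then $y_a'=\phi rn_a$ for functions $n_a$ with $\sum_an_a^2\le1$.

Let $\varepsilon>0$ be small. Since $r\in C_c(I)$, for large $\Omega$ the functions $r(x)\cos\Omega x$ and $r(x)\sin\Omega x$ have primitives $o_1,o_2$ bounded in absolute value by $\varepsilon$. Define signal and noise functions by
$$z_0=1,\qquad z_a=\varepsilon y_a,\qquad\gamma=(\gamma_0,\dots,\gamma_3)=(1,\sqrt\varepsilon\,\phi,\sqrt\varepsilon\,o_1,\sqrt\varepsilon\,o_2).$$
By (2) and $b^2\le b$,
$$\kappa:=\sum_{a=0}^q\langle z_a,e_a\rangle=1+\varepsilon\Delta,\qquad\nu:=\sum_i\|\gamma_i\|_W^2\le1+\varepsilon(\|\phi\|_W^2+\Delta)+2\varepsilon^3.$$

We claim that at each $x$ there are vectors $c_a(x)\in\mathbb R^4$ with
$$z_a(x)=c_a\cdot\gamma(x),\qquad z_a'(x)=c_a\cdot\gamma'(x),\qquad\sum_{a=0}^q|c_a|^2\le\iota:=1+C\varepsilon^2,\tag{11}$$
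where $C$ depends on neither $x$ nor $\varepsilon$.

Write $(r(x),\phi'(x))=R(\cos\alpha,\sin\alpha)$, and consider
$$c=(p_0,\ \sqrt\varepsilon\,p_1,\ \sqrt\varepsilon\,p_2\cos\Omega x,\ \sqrt\varepsilon\,p_2\sin\Omega x).$$
This vector satisfies
$$|c|^2=p_0^2+\varepsilon(p_1^2+p_2^2),\qquad c\cdot\gamma'=\varepsilon R(p_1\sin\alpha+p_2\cos\alpha),\qquad c\cdot\gamma=p_0+\varepsilon p_1\phi+O(\varepsilon^2|p_2|).$$
We match the derivative through $(p_1,p_2)$ and then the value through $p_0$.

- For $a=0$, take $(p_1,p_2)=\phi\cos\alpha\,(\cos\alpha,-\sin\alpha)$. Then $p_0=1-\varepsilon\phi^2\cos^2\alpha+O(\varepsilon^2)$, and so $|c_0|^2=1-\varepsilon\phi^2\cos^2\alpha+O(\varepsilon^2)$.
- For $a\ge1$, take $(p_1,p_2)=n_a\phi\cos\alpha\,(\sin\alpha,\cos\alpha)$. Then $p_0=O(\varepsilon)$, and so $|c_a|^2=\varepsilon n_a^2\phi^2\cos^2\alpha+O(\varepsilon^2)$.

The remainders are uniform because $\phi$ and the $y_a$ are bounded. Summing over $a$ proves (11). We now fix $\varepsilon$ so small that
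$$\Gamma:=\frac{\kappa^2}{\iota\nu}\ge1+\varepsilon(\Delta-\|\phi\|_W^2)-O(\varepsilon^2)>1.$$

**Step 2: tensor powers.** Put $C_0=(q+1)\sum_a\|z_a\|_W^2$. Small $N$ are covered by Theorem 2, so let $N\ge C_0$ and $n=\lfloor\ln N/\ln C_0\rfloor$. With tensor products on $I^n$ and independent standard Gaussian coefficients, define
$$S=\sigma\sum_{\mathbf a\in\{0,\dots,q\}^n}\xi_{\mathbf a}z_{\mathbf a},\qquad U=\nu^{-n/2}\sum_{\mathbf i\in\{0,\dots,3\}^n}\eta_{\mathbf i}\gamma_{\mathbf i},\qquad\sigma^2=\Big(\sum_a\|z_a\|_W^2\Big)^{-n}.$$
Then $\mathbb E\|S\|_W^2=\mathbb E\|U\|_W^2=1$. By (11), a run of $S+U$ at $\mathbf x$ is a linear function of the vector
$$\sigma\nu^{n/2}\sum_{\mathbf a}\xi_{\mathbf a}\bigotimes_jc_{a_j}(x_j)+(\eta_{\mathbf i})_{\mathbf i}.$$

Suppose that we observe at most $N$ such vectors at fixed points, with independent copies of $U$. The conditional precision matrix $H$ of $\xi$ satisfies
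$$\operatorname{tr}H\le(q+1)^n+\sigma^2N(\nu\iota)^n\le2\sigma^2N(\nu\iota)^n.$$
The matrix $Q=(\langle e_{\mathbf a},z_{\mathbf a'}\rangle)_{\mathbf a,\mathbf a'}$ has trace $\kappa^n$. By the Bessel and Cauchy–Schwarz inequalities, the error in estimating $S$ is at least
$$\sigma^2\operatorname{tr}(QH^{-1}Q^{\mathsf T})\ge\frac{\sigma^2(\operatorname{tr}Q)^2}{\operatorname{tr}H}\ge\frac{\Gamma^n}{2N}.\tag{12}$$

**Step 3: making the noise independent between runs.** Add variables $t_1,\dots,t_L$, so that $d=n+L$. Fix a non-collapsing emulator with worst-case error $\mathcal R$. Take the bumps of (T3) with $K=I$, and put $m_c=\langle\psi_1,\beta_c\rangle$ and $B=6+2/\lambda_1$. With independent copies $S_l$ and $U_{l,c}$, define
$$f=\frac1{\sqrt{BL}}\sum_{l=1}^L\sum_cm_c\,(P\beta_c)(t_l)\big(S_l(\mathbf x)+U_{l,c}(\mathbf x)\big),\qquad S_*=\frac1{\sqrt{BL\lambda_1}}\sum_{l=1}^Le_1(t_l)S_l(\mathbf x).$$
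As the bumps are refined, $\mathbb E\|f-S_*\|_2^2\to0$ and $\mathbb E\|f\|_W^2\to(2+1/\lambda_1)/B<1/2$.

The squared norm of a centered Gaussian element has variance at most twice its squared mean. The $L$ summands of $f$ are orthogonal and independent, with identically distributed norms. So $\operatorname{Var}\|f\|_W^2\le1/(2L)$ for fine bumps. Since $y\le4(y-1/2)^2$ for $y>1$, the last term in (T1) is then at most $8/L$.

Derivatives of $f$ that involve two of the $t_l$ vanish. Those that involve none give at most $N2^n$ linear forms. By (T2), each of these lowers the error for $S_*$ by at most $1/(BL\lambda_1)$.

The derivatives that involve exactly one variable $t_l$ form a known multiple of the run of $S_l+U_{l,c}$ at $\mathbf x$. Here $c$ is the bump whose support contains $t_l$, and these derivatives vanish if there is none. The design is non-collapsing and does not depend on $f$. Hence, with probability tending to one as the bumps are refined, no pair $(l,c)$ is met twice. On this event, (12) applies to every $l$. Passing to the limit gives
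$$\mathcal R+\frac8L\ge\frac1{B\lambda_1}\Big(\frac{\Gamma^n}{2N}-\frac{N2^n}L\Big).$$
Take the infimum over emulators and let $L\to\infty$. We obtain
$$\mathcal E_{\rm nc}(N)\ge\frac{\Gamma^n}{2B\lambda_1N}\ge c\,N^{-1+\ln\Gamma/\ln C_0}.\qquad∎$$
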